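\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\Wp}{\mathrm{Wp}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Bdd}{\mathrm{Bdd}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{On the Necessity of Admissibility for Triangular Coupled Systems on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A triangular coupled system is known to be well posed when its coupling is the product of an
admissible control operator and an admissible observation operator. We determine all pairs of
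$C_0$-semigroups on separable Hilbert spaces for which the converse holds, up to a bounded change
of variables $x\mapsto x+Qy$. It holds if and only if the driven semigroup is left-invertible or
the driving semigroup is right-invertible. For every other pair it fails for a generic well-posed
coupling. For exponentially stable contraction semigroups, the same condition is necessary and
sufficient for all well-posed coupled systems to be similar to contraction semigroups. Among
quasi-contractive pairs, we also find those for which every well-posed coupling can be made bounded.
\end{abstract}

\section{Introduction and definitions}

Feedback design for distributed parameter systems often leads to a closed loop of the form
\begin{align}\label{couple}
\left\{\begin{array}{l}
\dot{x}(t)=\cA x(t)+Ky(t),\\
\dot{y}(t)=\bA y(t).
\end{array}\right.
\end{align}
Here $\cA$ and $\bA$ generate $C_0$-semigroups $T$ and $S$ on separable complex Hilbert spaces
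$X$ and $Y$. The coupling $K$ belongs to $L(D(\bA),X_{-1})$, where $X_{-1}$ is the extrapolation
space of $\cA$, that is, the dual of $D(\cA^*)$ with pivot space $X$. Mei \cite{Mei} proved that
(\ref{couple}) is governed by a $C_0$-semigroup, and inherits exponential stability from $T$ and
$S$, whenever $K=BC$ with $B$ and $C$ admissible. He used this criterion in place of arguments
designed for single equations, such as the equivalent inner product constructed in
\cite{Krstic}. See \cite{DLM} for a recent treatment of cascades under admissibility hypotheses.

We ask whether the criterion misses anything. The substitution $x\mapsto x+Qy$ with
$Q\in L(Y,X)$, which we call a \emph{shear}, preserves well-posedness and both free subsystems.
It replaces $K$ by $K-\partial Q$, where
$$
\partial Q=\cA Q-Q\bA .
$$
So the question is the following. \emph{For which pairs $(T,S)$ does every well-posed coupling
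become an admissible product $BC$ after a shear?}

Theorem \ref{main} shows that this happens exactly when $T$ is left-invertible or $S$ is
right-invertible. For all other pairs the criterion reaches only a meagre set of couplings, even
if Banach input spaces and all exponents $1<p<\infty$ are allowed. Theorem \ref{energy} shows that,
for exponentially stable contraction semigroups, admissibility after a shear and the method of
equivalent inner products apply to exactly the same systems. Theorem \ref{bounded} determines,
for quasi-contractive semigroups, when bounded couplings already give all well-posed systems
up to a shear.

The closest earlier results concern the similarity of a triangular operator matrix with
contractive diagonal to a contraction. Cassier \cite[Corollary 4.2]{Cassier} proved that power
boundedness suffices if the upper diagonal entry is an isometry. If one diagonal entry is unitary,
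a power bounded matrix is similar to its diagonal \cite[Corollary 2.2]{Badea}. By the
Foias--Williams theorem \cite{CCFW}, so is a matrix which is similar to a contraction and whose
lower diagonal entry is an isometry. Further criteria for shifts on the diagonal are given in
\cite{DDS}. Our sufficiency statements are continuous-time relatives of these theorems.
Counterexamples are known for special diagonal entries, namely shifts \cite{Packel} and diagonal
operators with lacunary spectra (see \cite{MY,LeMerdy} and \cite[Section 4.2]{Gamal}). From the
latter examples we borrow the idea of using an unbounded Toeplitz matrix whose off-diagonal corners
are bounded. The main new point here is necessity. Our construction works for every pair of
semigroups that fails the invertibility condition, and uses no eigenvectors, analyticity or
contractivity. We know of no earlier characterization of such pairs.

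We now give the definitions and the elementary facts used in Section 2.

\begin{definition}\cite{Weiss1989,Weiss1989b}
Let $U$ be a Banach space and $1<p<\infty$.

(i). $B\in L(U,X_{-1})$ is $p$-admissible for $T$ if $\Phi_tu=\int_0^tT(t-s)Bu(s)\,ds$ defines a
bounded operator from $L^p(0,t;U)$ to $X$ for every $t>0$.

(ii). $C\in L(D(\bA),U)$ is $p$-admissible for $S$ if $y\mapsto CS(\cdot)y$ extends to a bounded
operator from $Y$ to $L^p(0,t;U)$ for every $t>0$.

Admissible means $2$-admissible.
\end{definition}

\begin{definition}
We denote by $\Wp$ the set of well-posed couplings, that is, of all $K\in L(D(\bA),X_{-1})$ for
which
$$
\fA_K=\begin{pmatrix}\cA&K\\0&\bA\end{pmatrix},\qquad
D(\fA_K)=\{(f,g)\in X\times D(\bA):\cA f+Kg\in X\},
$$
generates a $C_0$-semigroup on $X\times Y$. We also put
\begin{align*}
\Adm&=\{BC+\partial Q:\ U\text{ a separable Hilbert space},\ B,C\text{ admissible},\ Q\in L(Y,X)\},\\
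\Bdd&=\{K_0+\partial Q:\ K_0,Q\in L(Y,X)\}.
\end{align*}
\end{definition}

These are linear spaces, and $\Bdd\subset\Adm\subset\Wp$ by \cite[Theorem 2.1]{Mei} and (F1) below.

\begin{definition}
A semigroup $T$ is left-invertible if $T(t)$ is bounded below for some (hence every) $t>0$. It is
right-invertible if $T^*$ is left-invertible. We call it a group if it extends to a $C_0$-group,
and quasi-contractive if $\|T(t)\|\le e^{\omega t}$ for some real $\omega$. It is similar to a
contraction semigroup if it is contractive for some equivalent inner product.
\end{definition}

\textbf{(F1)} For large $\lambda$, the operator $\lambda-\fA_K$ has a triangular inverse with
corner $R(\lambda,\cA)KR(\lambda,\bA)$. By uniqueness of Laplace transforms, for $K\in\Wp$ and
$y\in D(\bA)$,
$$
e^{\fA_Kt}=\begin{pmatrix}T(t)&F_K(t)\\0&S(t)\end{pmatrix},\qquad
F_K(t)y=\int_0^tT(t-s)KS(s)y\,ds .
$$
In particular,
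\begin{align}\label{derivative}
\langle Ky,x\rangle=\lim_{t\downarrow0}t^{-1}\langle F_K(t)y,x\rangle,
\qquad y\in D(\bA),\ x\in D(\cA^*).
\end{align}
The family $F=F_K$ is strongly continuous and satisfies
\begin{align}\label{cocycle}
F(t+s)=T(t)F(s)+F(t)S(s),\qquad s,t\ge0 .
\end{align}
Conversely, every strongly continuous solution of (\ref{cocycle}) is the corner of a triangular
$C_0$-semigroup. It equals $F_K$ for $K=(\lambda-\cA)\widehat F(\lambda)(\lambda-\bA)$, where
$\widehat F$ is the Laplace transform and $\lambda$ is large. It follows that $\Wp$ is a Banach
space under the norm
$$
\|K\|_{\Wp}=\sup_{0\le t\le1}\|F_K(t)\| .
$$
Moreover, $\partial Q\in\Wp$ and $F_{\partial Q}(t)=T(t)Q-QS(t)$.

\textbf{(F2)} By (\ref{cocycle}), $F_K(n)=\sum_{k=0}^{n-1}T(n-1-k)F_K(1)S(k)$. Hence
$\|T(t)\|,\|S(t)\|\le Me^{-\omega t}$ implies
$\|F_K(t)\|\le c(1+t)e^{-\omega t}\|K\|_{\Wp}$. Thus every well-posed coupled system inherits
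exponential stability.

\textbf{(F3)} The three classes do not change if the inner products are replaced by equivalent
ones. Nor do they change if bounded operators are added to $\cA$ and $\bA$, because $\fA_K$ and
$\partial Q$ then change by bounded operators and admissibility is preserved
\cite[Chapter 5]{TW}. Taking adjoints maps the three classes for $(T,S)$ onto those for
$(S^*,T^*)$. If $T$ or $S$ is a direct sum of two semigroups, then $K$ lies in a class if and only
if both of its components do.

\textbf{(F4)} If $T$ or $S$ is a group, then $\Wp=\Bdd$. By duality we may assume that $T$ is a
group. For $K\in\Wp$ put $Q=\int_0^1T(-s)F_K(s)\,ds$. Then (\ref{cocycle}) gives
$$
F_{K-\partial Q}(t)=T(t)\Big(\int_1^{1+t}-\int_0^t\Big)T(-s)F_K(s)\,ds .
$$
This is $O(t)$ in norm as $t\downarrow0$, so $K-\partial Q$ is bounded by (\ref{derivative}).

\textbf{(F5)} Let $T$ be left-invertible. The following reduction is known, cf.\ \cite{Zwart}.
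The norm $\|x\|_1^2=\int_0^1\|T(t)x\|^2dt$ is equivalent to the given one, and
$$
2\re\langle\cA x,x\rangle_1=\|T(1)x\|^2-\|x\|^2=2\langle Px,x\rangle_1,\qquad x\in D(\cA),
$$
for a bounded operator $P$. So $\cA-P$ generates a semigroup of isometries. By Cooper's theorem
\cite{Cooper}, that semigroup is the direct sum of a unitary group and the right shift on
$L^2(0,\infty;E)$, for some Hilbert space $E$. If $T$ is not a group, then $E\ne\{0\}$.
We write $V$ for the right shift of any multiplicity.

\textbf{(F6)} Let $\Psi:Y\to L^2_{loc}([0,\infty);E)$ be linear and continuous, with
$(\Psi S(t)y)(r)=(\Psi y)(t+r)$. By Weiss's representation theorem \cite{Weiss1989b}, there is an
admissible $C$ such that $\Psi y=CS(\cdot)y$ for $y\in D(\bA)$. If $T=V$, the boundary control
operator $\delta_0$ is admissible, and $F_{\delta_0C}(t)y$ equals $(\Psi y)(t-\cdot)$ on $(0,t)$
and vanishes on $(t,\infty)$.

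\section{Main Results}

We begin with the answer to our question, which requires no assumption on the two semigroups.

\begin{theorem}\label{main}
We have $\Wp=\Adm$ if and only if $T$ is left-invertible or $S$ is right-invertible. If neither
condition holds, then the set of all $K\in\Wp$ of the form $BC+\partial Q$, where $Q\in L(Y,X)$
and $B,C$ are $p$-admissible for some Banach space $U$ and some $1<p<\infty$, is meagre in $\Wp$.
\end{theorem}

\begin{proof}
\emph{Step 1. Sufficiency.} By duality, assume that $T$ is left-invertible. By (F3)--(F5) we may
assume that $T=V$ and $\|S(t)\|\le Me^{-t}$. Let $K\in\Wp$ and $F=F_K$. For $0\le r\le1$,
(\ref{cocycle}) gives $\|F(n+r)\|\le\|F(n)\|+Me^{-n}\|K\|_{\Wp}$, so $F$ is bounded on
$[0,\infty)$. The bounded family $H(t)=V(t)^*F(t)$ satisfies
$$
H(t+s)=H(s)+V(s)^*H(t)S(s).
$$
Hence $H(s)$ converges in norm to some $Q$ as $s\to\infty$. Letting $t\to\infty$, we get
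$Q=H(s)+V(s)^*QS(s)$. This says that $\widetilde F=F_{K-\partial Q}$ satisfies
$V(s)^*\widetilde F(s)=0$, that is, $\widetilde F(s)y$ vanishes on $(s,\infty)$.

In the identity $\widetilde F(t+s)y=V(t)\widetilde F(s)y+\widetilde F(t)S(s)y$, the two terms on the
right are therefore supported in $[t,t+s]$ and $[0,t]$. The first term shows that
$$
(\Psi y)(r)=(\widetilde F(s)y)(s-r),\qquad 0<r<s,
$$
does not depend on $s$. The second shows that $(\Psi S(s)y)(r)=(\Psi y)(s+r)$. By (F6),
$K-\partial Q=\delta_0C$ with $C$ admissible. Thus $K\in\Adm$.

\medskip
From now on, $T$ is not left-invertible and $S$ is not right-invertible. After subtracting the same
scalar from both generators, we have $\|T(t)\|,\|S(t)\|\le Me^{-t}$. We shall construct continuous
linear functionals $\ell_N$ on $\Wp$ such that $\|\ell_N\|\to\infty$, while
$\sup_N|\ell_N(K)|<\infty$ for each $K=BC+\partial Q$ as in the statement. The Banach--Steinhaus
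theorem then shows that these $K$ form a meagre set, and in particular that $\Wp\ne\Adm$.

\medskip
\emph{Step 2. Regularity of admissible products.} For $K\in\Wp$ put
$$
[K]=\|K\|_{\Wp}+\sup_{0<t\le1}\log(e/t)\big(\|F_K(t)\bA^{-1}\|+\|\cA^{-1}F_K(t)\|\big)\in[0,\infty].
$$
Let $K=BC$ with $B,C$ $p$-admissible. For $t\le1$ and $y\in D(\bA)$,
\begin{align*}
\|F_K(t)\bA^{-1}y\|&\le\|\Phi_1\|\,\|C\bA^{-1}\|\,M\,t^{1/p}\|y\|,\\
\|\cA^{-1}F_K(t)y\|&\le M\|\cA^{-1}B\|\,t^{1-1/p}\|CS(\cdot)y\|_{L^p(0,1;U)} .
\end{align*}
Hence $[BC]<\infty$. For $\lambda\ge1$ define
$$
J_\lambda=\lambda R(\lambda,\cA),\qquad L_\lambda=\lambda R(\lambda,\bA),\qquad
G_\lambda(K)=\int_0^\infty\lambda e^{-\lambda t}F_K(t)\,dt .
$$
Then $\|J_\lambda\|,\|L_\lambda\|\le M$, and $\|G_\lambda(K)\|\le c\|K\|_{\Wp}$ by (F2). Also,
\begin{align}\label{Gcob}
G_\lambda(\partial Q)=J_\lambda Q-QL_\lambda .
\end{align}
For fixed $\xi\in X$ and $\zeta\in Y$ we have, as $\lambda\to\infty$,
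\begin{align}\label{lim1}
J_\lambda^*\xi\to\xi,\qquad L_\lambda\zeta\to\zeta,\qquad
\sup_{[K]\le1}\big(\|G_\lambda(K)^*\xi\|+\|G_\lambda(K)\zeta\|\big)\to0 .
\end{align}
The last limit follows from the definition of $[K]$ when $\xi\in D(\cA^*)$ and $\zeta\in D(\bA)$,
and by density in general. Finally, $(I-J_\mu)J_\lambda=-R(\mu,\cA)\cA J_\lambda$ and the
corresponding identity for $\bA$ give
\begin{align}\label{lim2}
\|(I-J_\mu)J_\lambda\|,\ \|L_\lambda(I-L_\mu)\|\le M(M+1)\lambda/\mu .
\end{align}

\emph{Step 3. Vectors living on separated time scales.} By hypothesis there are unit vectors
$v_m\in X$ and $w_m\in Y$ with $\|T(1/m)v_m\|\le1/m$ and $\|S(1/m)^*w_m\|\le1/m$. For every
$\tau>0$, the vectors $T(t)v_m$ and $S(t)^*w_m$ tend to zero uniformly in $t\ge\tau$. Consequently
$J_\mu v_m\to0$ and $L_\mu^*w_m\to0$ for each $\mu$. Since $J_\mu^*$ and $L_\mu$ have dense ranges,
$v_m$ and $w_m$ tend to zero weakly.

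Fix $N\ge2$ and put $\eta=N^{-3}$. We choose times $1=t_1>\dots>t_N>0$, numbers $\lambda_n\ge1$,
unit vectors $x_n\in X$, $y_n\in Y$, and vectors $\xi_n\in X$, $\zeta_n\in Y$ of norm at most
$M+1$, such that the following hold for $1\le n\le N$ and all $j<n$.
\begin{itemize}
\item[(a)] $\|T(t)x_j-x_j\|\le\eta$ and $\|S(t)^*y_j-y_j\|\le\eta$ for $0\le t\le t_n$.
\item[(b)] $\|J_{\lambda_n}^*\xi_j-\xi_j\|\le\eta$ and $\|L_{\lambda_n}\zeta_j-\zeta_j\|\le\eta$.
\item[(c)] $\|G_{\lambda_n}(K)^*\xi_j\|\le\eta[K]$ and $\|G_{\lambda_n}(K)\zeta_j\|\le\eta[K]$ for
all $K\in\Wp$.
\item[(d)] $\|J_{\lambda_n}^*\xi_n\|\le\eta$ and $\|L_{\lambda_n}\zeta_n\|\le\eta$.
\item[(e)] $\|T(t)x_n\|\le\eta$ and $\|S(t)^*y_n\|\le\eta$ for $t\ge t_n$.
\item[(f)] $|\langle x_n,\xi_n\rangle-1|\le\eta$, and $|\langle u,v\rangle|\le\eta$ for
$u\in\{x_n,\xi_n\}$, $v\in\{x_j,\xi_j\}$. The same holds with $y,\zeta$ in place of $x,\xi$.
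\end{itemize}
The choice is by induction on $n$. Strong continuity and (\ref{lim1}) provide $t_n$ and $\lambda_n$
satisfying (a)--(c). Next fix $\mu\ge M(M+1)\lambda_n/\eta$ and set
$$
x_n=v_m,\qquad \xi_n=(I-J_\mu^*)v_m,\qquad y_n=w_m,\qquad \zeta_n=(I-L_\mu)w_m .
$$
Then (d) holds for every $m$, by (\ref{lim2}). As $m\to\infty$, all four vectors tend to zero
weakly, while $\langle x_n,\xi_n\rangle=1-\langle J_\mu v_m,v_m\rangle\to1$ and
$\langle y_n,\zeta_n\rangle=1-\langle L_\mu^*w_m,w_m\rangle\to1$. So (e) and (f) hold for large $m$.

In Steps 4 and 5, the constants $c$ and those implied by $O(\cdot)$ depend only on $M$.

\medskip
\emph{Step 4. The functionals.} Define
$$
\ell_N(K)=\frac1N\sum_{\substack{1\le j,k\le N\\ j\ne k}}\operatorname{sgn}(k-j)\,
\big\langle G_{\lambda_{\max(j,k)}}(K)\zeta_k,\xi_j\big\rangle .
$$
By (c), each term has modulus at most $(M+1)\eta[K]$. Hence
\begin{align}\label{reg}
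|\ell_N(K)|\le c[K].
\end{align}
For $Q\in L(Y,X)$, formula (\ref{Gcob}) gives
$$
\langle G_\lambda(\partial Q)\zeta_k,\xi_j\rangle
=\langle Q\zeta_k,J_\lambda^*\xi_j\rangle-\langle QL_\lambda\zeta_k,\xi_j\rangle .
$$
Take $\lambda=\lambda_{\max(j,k)}$ with $j\ne k$. By (b) and (d), the right-hand side is
$\operatorname{sgn}(k-j)\langle Q\zeta_k,\xi_j\rangle+O(\eta\|Q\|)$. Therefore
\begin{align}\label{formula}
\ell_N(\partial Q)=\frac1N\sum_{j\ne k}\langle Q\zeta_k,\xi_j\rangle+O(N^{-2}\|Q\|).
\end{align}
The sum equals $\langle Q\sum_k\zeta_k,\sum_j\xi_j\rangle-\sum_j\langle Q\zeta_j,\xi_j\rangle$.
By (f), $\|\sum_k\zeta_k\|^2\le cN$ and $\|\sum_j\xi_j\|^2\le cN$. Thus
$|\ell_N(\partial Q)|\le c\|Q\|$. Together with (\ref{reg}) and Step 2, this proves
$$
\sup_N|\ell_N(BC+\partial Q)|<\infty
$$
for all couplings in the statement.

\medskip
\emph{Step 5. The norms $\|\ell_N\|$ tend to infinity.} Let $q$ be the $N\times N$ matrix with
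$q_{jj}=0$ and $q_{jk}=1/|j-k|$ for $j\ne k$. Its norm is at most $N$, and its rows and columns
have Euclidean norm at most $\pi/\sqrt3<2$. Let $P_n$ be the projection of $\mathbb C^N$ onto the
first $n$ coordinates. After a reordering of indices, the corners $P_nq(I-P_n)$ and $(I-P_n)qP_n$
are submatrices of the Hilbert matrix $(1/(a+b+1))_{a,b\ge0}$. Hilbert's inequality gives
$$
\|P_nq-qP_n\|\le\pi,\qquad 1\le n\le N .
$$
Define $D_1:\mathbb C^N\to X$ and $D_2:\mathbb C^N\to Y$ by $D_1e_j=x_j$ and $D_2e_j=y_j$. By (f),
$\|D_i\|^2\le1+N\eta\le2$. Put $Q_N=D_1qD_2^*$, so that $\|Q_N\|\le2N$.

Given $t\in[0,1]$, let $n$ be the largest index with $t\le t_n$, and write
$$
T(t)D_1=D_1P_n+E_1,\qquad S(t)^*D_2=D_2P_n+E_2 .
$$
By (a) and (e), $\|E_ie_j\|\le\eta$ for $j\ne n$, while $\|E_ie_n\|\le M+1$. Hence
$\|E_iq\|\le2\sum_j\|E_ie_j\|\le2(M+2)$. Since
$$
T(t)Q_N-Q_NS(t)=D_1(P_nq-qP_n)D_2^*+E_1qD_2^*-D_1(E_2q)^*,
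$$
we obtain $\|\partial Q_N\|_{\Wp}\le c$.

On the other hand, (f) gives $\|D_1^*\xi_j-e_j\|\le\sqrt N\eta$ and
$\|D_2^*\zeta_k-e_k\|\le\sqrt N\eta$. So
$\langle Q_N\zeta_k,\xi_j\rangle=q_{jk}+O(N^{-3/2})$, and (\ref{formula}) yields
$$
\ell_N(\partial Q_N)=\frac1N\sum_{j\ne k}\frac1{|j-k|}+O(1)=2\log N+O(1).
$$
Thus $\|\ell_N\|\to\infty$, as required.
\end{proof}

We next compare admissibility with the method of equivalent inner products.

\begin{theorem}\label{energy}
Assume that $T$ and $S$ are exponentially stable, and let $K\in\Wp$. Then $e^{\fA_Kt}$ is similar
to a contraction semigroup if and only if $K\in\Adm$ and both $T$ and $S$ are similar to
contraction semigroups.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} After a shear and a renorming, $K=BC$ and $T,S$ are contractive. By exponential
stability, $\Phi u=\int_0^\infty T(s)Bu(s)\,ds$ and $\Psi y=CS(\cdot)y$ define bounded operators
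$\Phi:L^2(0,\infty;U)\to X$ and $\Psi:Y\to L^2(0,\infty;U)$. Define equivalent Hilbert norms by
$$
|x|^2=\min\{\|z\|^2+\|u\|^2:x=z+\Phi u\},\qquad |y|^2=\|y\|^2+\|\Psi y\|^2 .
$$
If $x=z+\Phi u$, then $T(t)x+F_K(t)y=T(t)z+\Phi\widetilde u$, where $\widetilde u(s)=(\Psi y)(t-s)$
for $s<t$ and $\widetilde u(s)=u(s-t)$ for $s>t$. Hence
$$
|T(t)x+F_K(t)y|^2\le|x|^2+\|\Psi y\|^2_{L^2(0,t;U)} .
$$
Also $|S(t)y|^2\le|y|^2-\|\Psi y\|^2_{L^2(0,t;U)}$. Adding these inequalities shows that
$e^{\fA_Kt}$ is contractive for the norm $(|x|^2+|y|^2)^{1/2}$.

\emph{Necessity.} Take an equivalent inner product for which $e^{\fA_Kt}$ is contractive. The
orthogonal complement of $X\times\{0\}$ has the form $\{(-Qy,y):y\in Y\}$ with $Q$ bounded. After
the shear by $Q$ and a renorming of $X$ and $Y$, we may therefore assume that $e^{\fA_Kt}$ is
contractive on the orthogonal sum $X\oplus Y$. Then $T$ and $S$ are contractive. Apply
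$2\re\langle e^{\fA_Kt}f,g\rangle\le\|f\|^2+\|g\|^2$ to $f=(T(t)^*x,y)$ and $g=(x,S(t)y)$. This gives
$$
2\re\langle F_K(t)y,x\rangle\le\|x\|^2-\|T(t)^*x\|^2+\|y\|^2-\|S(t)y\|^2 .
$$
For $x\in D(\cA^*)$ and $y\in D(\bA)$, define Hilbert seminorms by
$a(x)^2=-2\re\langle\cA^*x,x\rangle$ and $b(y)^2=-2\re\langle\bA y,y\rangle$. Dividing by $t$ and
using (\ref{derivative}), we get $2\re\langle Ky,x\rangle\le a(x)^2+b(y)^2$. By homogeneity,
$$
|\langle Ky,x\rangle|\le a(x)b(y).
$$
Let $U$ be the completion of $D(\bA)/\ker b$ under $b$, and let $C:D(\bA)\to U$ be the canonical
map. The last inequality shows that $Cy\mapsto Ky$ extends to an operator $B\in L(U,X_{-1})$ with
$\|B^*x\|\le a(x)$. Finally,
\begin{align}\label{dissipation}
\int_0^t\|CS(s)y\|^2ds=\|y\|^2-\|S(t)y\|^2,\qquad \int_0^t\|B^*T(s)^*x\|^2ds\le\|x\|^2 .
\end{align}
So $C$ is admissible, and $B$ is admissible by duality.
\end{proof}

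Combining Theorems \ref{main} and \ref{energy} with (F2), we obtain the following.

\begin{corollary}\label{cor}
Let $T$ and $S$ be exponentially stable contraction semigroups. Then $e^{\fA_Kt}$ is similar to a
contraction semigroup for every $K\in\Wp$ if and only if $T$ is left-invertible or $S$ is
right-invertible. Otherwise, for all $K$ outside a meagre subset of $\Wp$, the semigroup
$e^{\fA_Kt}$ is exponentially stable but is not contractive for any equivalent inner product.
\end{corollary}

Our last theorem tells when unbounded couplings are needed at all.

\begin{theorem}\label{bounded}
We have $\Wp=\Bdd$ in each of the following cases:

(i). $T$ or $S$ is a group;

(ii). $T$ and $S$ are both left-invertible;

(iii). $T$ and $S$ are both right-invertible.

\noindent If $T$ and $S$ are quasi-contractive, then $\Wp=\Bdd$ holds only in these cases.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Case (i) is (F4), and (iii) is dual to (ii). In case (ii), Theorem \ref{main}
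gives $\Wp=\Adm$. So it suffices to show that $\Adm=\Bdd$ whenever $S$ is left-invertible. By
(F3)--(F5) we may assume that $T$ is exponentially stable and that $S=V$ on $Y=L^2(0,\infty;E)$.
Thus $\bA y=-y'$ and $D(\bA)=H_0^1(0,\infty;E)$. Let $K=BC$ be an admissible product with $U$ a
separable Hilbert space, and put $(\Theta y)(r)=e^{-r}y(r)$. We treat $K\Theta$ and $K(I-\Theta)$
separately.

Since $\Theta S(t)=e^{-t}S(t)\Theta$, the map $\Gamma y=C\Theta S(\cdot)y$ extends to a bounded
operator from $Y$ to $L^2(0,\infty;U)$. It is a Hankel operator, that is,
$(\Gamma S(t)y)(r)=(\Gamma y)(t+r)$. The Nehari--Page theorem \cite{Page}, in its half-line form,
provides a bounded operator $\widetilde\Gamma:Y\to L^2(\mathbb R;U)$ which satisfies the same
identity for $r\in\mathbb R$ and has $\widetilde\Gamma y=\Gamma y$ on $(0,\infty)$. Define
$Q\in L(Y,X)$ by $Qy=\int_0^\infty T(s)B(\widetilde\Gamma y)(-s)\,ds$. Then
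$$
QS(t)y=\int_0^\infty T(s)B(\widetilde\Gamma y)(t-s)\,ds=F_{K\Theta}(t)y+T(t)Qy .
$$
Hence $K\Theta=-\partial Q\in\Bdd$.

Now let $\widetilde S$ be the right translation group on $L^2(\mathbb R;E)$, with generator
$\widetilde{\bA}$, and put $(\Pi z)(r)=(1-e^{-r})z(r)$ for $r>0$. Then $\Pi$ maps
$H^1(\mathbb R;E)$ into $D(\bA)$. The operator $Z=\Pi\widetilde{\bA}-\bA\Pi$ is bounded, since
$(Zz)(r)=e^{-r}z(r)$. For $z\in H^1(\mathbb R;E)$, the function
$t\mapsto(\Pi\widetilde S(t)z,\widetilde S(t)z)$ is a classical orbit of the generator
$$
\begin{pmatrix}\bA&Z\\0&\widetilde{\bA}\end{pmatrix}.
$$
This is a bounded perturbation of $\bA\oplus\widetilde{\bA}$, so $(C,0)$ is admissible for its
semigroup. It follows that $C\Pi$ is admissible for $\widetilde S$. By (F4) for the pair
$(T,\widetilde S)$, we have $BC\Pi=K_0+\cA\widetilde Q-\widetilde Q\widetilde{\bA}$ with $K_0$ and
$\widetilde Q$ bounded. Restrict this identity to functions in $D(\bA)$ extended by zero. On these,
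$\Pi=I-\Theta$ and $\widetilde{\bA}=\bA$. Hence $K(I-\Theta)\in\Bdd$.

\emph{Necessity.} Let $T,S$ be quasi-contractive and $\Wp=\Bdd$. By Theorem \ref{main} and duality,
we may assume that $T$ is left-invertible. Suppose that $T$ is not a group and $S$ is not
left-invertible. By (F3) and (F5) we may pass to a direct summand and assume that $T=V$ on the
scalar space $L^2(0,\infty)$, and that $S$ is contractive and exponentially stable.

Choose unit vectors $y_n$ with $\|S(1/n)y_n\|\le1/n$. The first identity in (\ref{dissipation})
provides an isometry $\Psi:Y\to L^2(0,\infty;U)$ with $\Psi S(t)=V(t)^*\Psi$. Factor the Laplace
transform of $\Psi y_n$ as $\varphi_ng_n$, where $g_n$ is a scalar outer function and $\varphi_n$
is a bounded analytic $U$-valued function with $\|\varphi_n\|=1$ almost everywhere on the imaginary
axis. Multiplication by $\varphi_n$ defines an isometry
$\Omega_n:L^2(0,\infty)\to L^2(0,\infty;U)$ which intertwines the right shifts and has $\Psi y_n$ in
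its range. Thus $\Psi_n=\Omega_n^*\Psi$ is a contraction with
$$
\Psi_nS(t)=V(t)^*\Psi_n,\qquad \|\Psi_ny_n\|=1 .
$$
By (F6), $\Psi_n$ gives a coupling $K_n=\delta_0C_n$ with $\|K_n\|_{\Wp}\le1$.

Define bounded operators $\Lambda_n:\Wp\to L^2(0,\infty)$ by
$\Lambda_nK=n\,\mathbf 1_{(0,1/n)}F_K(1/n)y_n$. Then
$$
\|\Lambda_nK_n\|^2=n^2\big(1-\|\Psi_nS(1/n)y_n\|^2\big)\ge n^2-1 ,
$$
so $\|\Lambda_n\|\to\infty$. However, $V(1/n)Qy_n$ vanishes on $(0,1/n)$, and therefore
$$
\|\Lambda_n(K_0+\partial Q)\|\le\|K_0\|+\|Q\|,\qquad K_0,Q\in L(Y,X).
$$
Since $\Wp=\Bdd$, this contradicts the Banach--Steinhaus theorem.
\end{proof}

\begin{remark}
The factorization in the proof of Theorem \ref{energy} is the infinitesimal form of the
factorization, due to Sz.-Nagy and Foias \cite{SNF}, of the corner of a triangular contraction
through the defect operators of its diagonal entries. The couplings outside $\Adm$ in Theorem
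\ref{main} are obtained by a category argument, and we do not claim that they can be chosen of
finite rank. Unlike \cite{Mei}, we have treated only Hilbert state spaces.
\end{remark}

The invertibility conditions are usually easy to check, as the following three examples show.

\begin{example}
The coupled strings in \cite[Examples 2.5 and 2.6]{Mei}, the second of which comes from
\cite{Krstic}, have the free subsystems
$$
\left\{\begin{array}{l}
w_{tt}=w_{xx},\quad w_x(0,t)=c_2w_t(0,t),\quad w_x(1,t)=-c_1w(1,t),\\
d_{tt}=d_{xx},\quad d(0,t)=0,\quad d_x(1,t)=-c_0d_t(1,t),
\end{array}\right.
$$
where $0<x<1$ and $c_0,c_1,c_2>0$. On the energy spaces they define exponentially stable
contraction semigroups $T$ (for $w$) and $S$ (for $d$).

If $c_2\ne1$ or $c_0\ne1$, the corresponding damped end has a nonzero reflection coefficient. That
equation can then be solved backwards along characteristics, so its semigroup is a group. By
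Theorem \ref{bounded}, every well-posed coupling, including the boundary couplings in \cite{Mei},
becomes bounded after a shear.

If $c_0=c_2=1$, then $S(2)=0$. Moreover, for $f\in C_c^\infty(0,1)$ the solution $w=f(x+t)$
vanishes for $t\ge1$. So $S$ is not right-invertible and $T$ is not left-invertible. A generic
well-posed coupling of these two strings is exponentially stable, is not an admissible product
after any shear, and is not dissipative for any equivalent inner product.
\end{example}

\begin{example}
On an infinite dimensional space, a semigroup which is compact or zero at some positive time is
neither left- nor right-invertible. Let each of $T$ and $S$ be the Dirichlet heat semigroup on a
bounded domain, or the nilpotent shift which models a finite delay. Then the negative alternatives
of Theorem \ref{main} and Corollary \ref{cor} hold, whatever the relative position of the two spectra.
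\end{example}

\begin{example}
Let $T(t)=e^{-t}V(t)$ be damped transport on the half-line, and let $S$ be the Dirichlet heat
semigroup on $(0,1)$. Then $T$ is left-invertible but not right-invertible, and $S$ is neither.
Theorems \ref{main} and \ref{bounded} give $\Bdd\subsetneq\Adm=\Wp$. Here the criterion of
\cite{Mei} describes all well-posed systems up to a shear, and bounded couplings do not. If the two
subsystems exchange roles, then $\Adm$ is meagre in $\Wp$.
\end{example}

\end{document}
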